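# A short proof of corrected boundary point theorems for supervised discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butterworth, Simovici, Santos and Ohno-Machado stated that, for $1<\beta\le2$, a set of cutpoints of prescribed size that minimizes the conditional $\beta$-entropy, or the associated distance, consists of boundary points. We show by examples that both statements have exceptions, and we prove corrected versions from one concavity lemma. For the entropy, when the number of cuts is at most the number of class boundaries, the conclusion holds for every minimizer if $\beta<2$ and for some minimizer if $\beta=2$. For the distance, it holds for every minimizer that cannot be improved by deleting a cut. The proof uses neither induction on the number of cuts nor second derivatives.

*Keywords:* Supervised discretization; Boundary points; Generalized entropy; Concavity

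## 1. Introduction

Many classifiers expect nominal data, so a numerical attribute must first be divided into intervals. Supervised methods choose these intervals to agree with the classes of the objects. The search is much cheaper if it can be confined to places where the class changes. Butterworth, Simovici, Santos and Ohno-Machado [1] base a greedy algorithm on two theorems of this kind, and those theorems are the subject of this note.

We first fix the terminology. Let $S$ be a finite set of objects with a nominal attribute $A$ and a numerical attribute $B$. Grouping the objects by their $A$-values gives a partition $\kappa_A$, whose blocks are the *classes*. A set of objects is *pure* if it lies in one class. Grouping by $B$-values gives the *bins* $V_1,\dots,V_k$, listed in increasing order of $B$.

A *cut* is an index $t\in\{1,\dots,k-1\}$; it separates $V_t$ from $V_{t+1}$. A set $T$ of cuts divides $S$ into $|T|+1$ non-empty blocks of consecutive bins, which form a partition $\pi_T$. The cut $t$ is *inner* if $V_t\cup V_{t+1}$ is pure, and is a *boundary cut* otherwise. We write $C$ for the set of boundary cuts.

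In [1] a cut is named by an adjacent value of $B$, its *cutpoint*, and the *boundary points* are the first and last values of the maximal runs of one class. (We count an impure bin as a run by itself.) Both values adjacent to a boundary cut are boundary points. Hence $T\subseteq C$ implies that $T$ consists of boundary points in the sense of [1].

Throughout, $1<\beta\le2$. With $P$ ranging over the classes and $Q$ over the blocks of $\pi_T$, put

$$H(T)=\sum_Q\Big(|Q|^\beta-\sum_P|P\cap Q|^\beta\Big),\tag{1}$$

$$D(T)=H(T)+\sum_P\Big(|P|^\beta-\sum_Q|P\cap Q|^\beta\Big).\tag{2}$$

Each bracket is non-negative, and the bracket in (1) vanishes exactly when $Q$ is pure. Dividing by the positive constant $(1-2^{1-\beta})|S|^\beta$ turns $H(T)$ into the conditional entropy $\mathscr H_\beta(\kappa_A|\pi_T)$ and $D(T)$ into the distance $d_\beta(\kappa_A,\pi_T)$. These quantities were built by Simovici and Jaroszewicz [2] from Daróczy's entropy [3]. Call $T$ *$H$-optimal* or *$D$-optimal* if it minimizes $H$ or $D$, respectively, among all sets of $|T|$ cuts.

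**Example 1.1.** When the values of $B$ are distinct, the data can be written as a word of class labels. The word $NYYYYN$ has boundary cuts $1,5$ and inner cuts $2,3,4$. Its boundary points are the first, second, fifth and sixth values.

For Shannon's entropy, the restriction to boundary points is due to Fayyad and Irani [4,5]. So is the idea of moving a cut through objects of one class while treating their number as a real variable. Elomaa and Rousu [6] treated multiway splits for several criteria, including a normalized distance; our use of bins, and of a bound on the number of cuts, follows them. In [7] they obtained results for convex evaluation functions from Jensen's inequality. The block cost in (1), however, need not be convex or concave in the class counts: for two classes and $\beta=2$ it is $2z_1z_2$.

Theorems 2.1 and 2.2 of [1] assert that every $H$-optimal set and every $D$-optimal set consists of boundary points. The only argument we know for these assertions is the one in [1]. It proceeds by induction on $|T|$, expands the changes in two conditional entropies when a cut is added, and differentiates each change twice.

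Read literally, both assertions are false (Section 3). We keep their hypotheses and prove their conclusions apart from exceptions that we show do occur. Our proof retains the moving cut and the appeal to concavity from [1,5], but simplifies them in two ways. We move one cut of the optimal set itself, by one bin, so no induction is needed. We also read off the concavity, for both criteria, from the identity

$$(q+x)^\beta-(p+x)^\beta=\beta\int_p^q(y+x)^{\beta-1}\,dy.\tag{3}$$

No result from the literature is used in the proofs.

## 2. The generalization of Fayyad's result

The first theorem concerns the conditional entropy and covers every number of cuts.

**Theorem 2.1.** *Let $\beta\in(1,2]$ and let $T$ be a set of cuts.*

*(a) If $\beta<2$, $|T|\le|C|$ and $T$ is $H$-optimal, then $T\subseteq C$.*

*(b) If $\beta=2$, $|T|\le|C|$ and $T$ is $H$-optimal, then repeatedly moving an inner cut one bin to the left turns $T$ into an $H$-optimal subset of $C$ of the same size.*

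*(c) If $|T|>|C|$, then $T$ is $H$-optimal if and only if $C\subseteq T$.*

**Proof.** See Appendix A.1. □

The second theorem concerns the distance.

**Theorem 2.2.** *Let $\beta\in(1,2]$ and let $T$ be $D$-optimal. Then every $t\in T$ is a boundary cut or satisfies $D(T\setminus\{t\})<D(T)$. In particular, for every $\ell$, each set that minimizes $D$ among the sets of at most $\ell$ cuts is contained in $C$.*

**Proof.** See Appendix A.2. □

Thus a $D$-optimal set can contain an inner cut only when the prescribed size forces it to keep a cut that makes the discretization strictly worse.

## 3. Discretization algorithm and counterexamples

After choosing its first cut, the algorithm of [1] keeps adding the best boundary point as long as the distance does not increase. The fact needed to justify this restricted search holds without exception.

**Corollary 3.1.** *Let $\beta\in(1,2]$, let $U$ be any set of cuts, and let $t$ minimize $D(U\cup\{t\})$ among all cuts outside $U$. If $D(U\cup\{t\})\le D(U)$, then $t\in C$.*

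**Proof.** See Appendix A.2. □

The next three examples show that the qualifications in Section 2 are necessary. Each contradicts a statement of [1], whether a cut is named by the value on its left or by the value on its right.

**Example 3.2** (too many cuts). The division $YY|YY|N$ has $H=0$, so it is $H$-optimal for every $\beta$. Neither value adjacent to its first cut is a boundary point.

**Example 3.3** (ties at $\beta=2$). In $NYYYYN$, a single cut with $j$ letters $Y$ on its left has $H=2j+2(4-j)=8$. All five cuts are therefore optimal. Neither value adjacent to the central cut is a boundary point.

**Example 3.4** (the distance with a prescribed number of cuts). Consider the word $Y^MNY^MNNN$ with $M\ge2$, and put $m=2M$. Here $|C|=3$. We claim that for each $\beta\in(1,2]$ and all large $M$, the only $D$-optimal set of three cuts is

$$T_0:\qquad Y^MNY^M\,|\,N\,|\,N\,|\,N.$$

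By (2),

$$D(T_0)=(m+1)^\beta-m^\beta+4^\beta-5\sim\beta m^{\beta-1}.$$

Any other set $T$ of three cuts splits the class $Y$, and there are two cases.

- Some block contains $m-1$ letters $Y$. It then also contains the first $N$. The bracket of this block in (1) and the bracket of $Y$ in (2) together give $D(T)\ge2\big(m^\beta-(m-1)^\beta-1\big)$.
- Every block contains at most $m-2$ letters $Y$. By convexity of $y^\beta$, the bracket of $Y$ alone gives $D(T)\ge m^\beta-(m-2)^\beta-2^\beta$.

Both bounds are asymptotic to $2\beta m^{\beta-1}$, which proves the claim. For $\beta=2$ it suffices to take $M=6$: then $D(T_0)=36$, while the bounds are $44$ and $40$.

The set $T_0$ cuts on both sides of the next-to-last value. That value is therefore a cutpoint, although it is not a boundary point.

These examples locate two omissions in the argument of [1]. A linear function may be constant, and the end of a run may be unavailable because a cut, or the end of the data, is already there.

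## 4. Conclusions and open problems

Both boundary point theorems come from the concavity of $y^{\beta-1}$ for $1<\beta\le2$. The statements in [1] need the qualifications given in Section 2. Nevertheless, a greedy step that does not increase the distance loses nothing by considering boundary cuts only.

Elomaa and Rousu [7] also discard cuts between impure bins that have equal class proportions. We have not determined for which data this further reduction is valid for $H$ and $D$.

## Appendix A. Proofs of Theorems

For $t\in T$, let $Q$ and $Q'$ be the blocks of $\pi_T$ immediately to the left and right of $t$. Let $T^\pm$ be obtained from $T$ by replacing $t$ with $t\pm1$; if $t\pm1\in T\cup\{0,k\}$, simply delete $t$. Thus **each of $T^-$ and $T^+$ either has $|T|$ elements or equals $T\setminus\{t\}$.**

**Lemma A.** *If $t\in T$ is inner, there is $\theta\in(0,1)$ such that, for both $f=H$ and $f=D$,*

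$$f(T)\ge\theta f(T^-)+(1-\theta)f(T^+).\tag{4}$$

*The inequality is strict for $D$. It is strict for $H$ if $\beta<2$ and $Q\cup Q'$ is not pure.*

**Proof.** Let $P$ be the class containing $V_t\cup V_{t+1}$, and put

$$u=|V_t|,\quad p=|P\cap Q|,\quad q=|Q|,\qquad v=|V_{t+1}|,\quad p'=|P\cap Q'|,\quad q'=|Q'|.$$

Then $u\le p\le q$ and $v\le p'\le q'$. Transferring $x$ objects of class $P$ from $Q'$ to $Q$ gives the counts of $T^-$, $T$, $T^+$ for $x=-u,0,v$, respectively; an emptied block contributes $0$. By (3), the terms of (1) that depend on $x$ add up to

$$\begin{aligned}
F(x)&=(q+x)^\beta-(p+x)^\beta+(q'-x)^\beta-(p'-x)^\beta\\
&=\beta\int_p^q(y+x)^{\beta-1}\,dy+\beta\int_{p'}^{q'}(y-x)^{\beta-1}\,dy.
\end{aligned}$$

Since $0<\beta-1\le1$, the integrands are concave in $x$ on $[-u,v]$, and hence so is $F$. It is strictly concave if $\beta<2$ and at least one interval of integration has positive length. The latter condition says that $Q\cup Q'$ is not pure.

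The terms of (2) that depend on $x$ add up to $F(x)-(p+x)^\beta-(p'-x)^\beta$, which is strictly concave because $\beta>1$. Now take $\theta=v/(u+v)$, so that $0=\theta(-u)+(1-\theta)v$. □

### A.1. Proof of Theorem 2.1

We first check that adding a boundary cut lowers $H$, a strict form of the monotonicity in [2]. For every set $U$ of cuts,

$$H(U\cup\{s\})<H(U)\qquad\text{if }s\in C\setminus U.\tag{5}$$

A block $W$ contributes $|W|^\beta g(W)$ to (1), where $g(W)=1-\sum_P(|P\cap W|/|W|)^\beta\ge0$ is a concave function of the class proportions. The cut $s$ splits an impure block $W$ into non-empty parts $W_1,W_2$. Concavity and $g(W)>0$ give

$$\sum_i|W_i|^\beta g(W_i)\le(|W|-1)^{\beta-1}\sum_i|W_i|\,g(W_i)\le(|W|-1)^{\beta-1}|W|\,g(W)<|W|^\beta g(W),$$

which proves (5).

*(a) and (b).* Let $T$ be $H$-optimal with $|T|\le|C|$, and suppose that $t\in T$ is inner. The set $T\setminus\{t\}$ misses some $s\in C$, so optimality and (5) give

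$$H(T)\le H\big((T\setminus\{t\})\cup\{s\}\big)<H(T\setminus\{t\}).\tag{6}$$

Hence $Q\cup Q'$ is not pure, since otherwise deleting $t$ would leave $H$ unchanged. Moreover $H(T^\pm)\ge H(T)$, by optimality or by (6). So (4) is an equality, and $H(T^-)=H(T^+)=H(T)$.

For $\beta<2$ this contradicts Lemma A, which proves (a). For $\beta=2$, (6) shows that $T^-\ne T\setminus\{t\}$, so $T^-$ is an $H$-optimal set of the same size. Each such move lowers the sum of the cuts, so after finitely many moves no inner cut remains. This proves (b).

*(c).* Once all cuts of $C$ are present, any further cut splits a pure block and leaves $H$ unchanged. Thus $H(T)=H(C)$ if $C\subseteq T$. Otherwise (5) gives $H(T)>H(T\cup C)=H(C)$. Since some set of $|T|$ cuts contains $C$, the claim follows. □

### A.2. Proof of Theorem 2.2 and Corollary 3.1

Let $T$ be $D$-optimal and let $t\in T$ be inner. By Lemma A, one of $T^-,T^+$ has a smaller value of $D$ than $T$. By optimality this set cannot have $|T|$ elements, so it is $T\setminus\{t\}$. A minimizer among the sets of at most $\ell$ cuts is $D$-optimal and is not improved by any deletion, so it has no inner cut.

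For the corollary, suppose that $t$ is inner and apply Lemma A to $T=U\cup\{t\}$. The improving set is either $U$ or $U$ with a different cut added, and the hypotheses exclude both. □
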